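\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gsup}{{|\!|\!|G|\!|\!|}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{A short proof of concentration for local Whittle estimation\\
of high-dimensional long-run variance matrices%
\footnote{AMS subject classification. Primary: 62M15, 62H12. Secondary: 60E15.}
\footnote{Keywords and phrases: Long memory, local Whittle estimation, convexity,
Hanson--Wright inequality, Schur test, sparse matrices.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

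\begin{document}
\maketitle

\begin{abstract}
\noindent
Baek, D\"uker and Pipiras proved a concentration inequality for the local Whittle
estimator of the long-run variance matrix of a high-dimensional time series with
unknown memory parameters. We give a short proof under the same assumptions and
for the same error bound, including its numerical constants. The only
concentration tool is the Hanson--Wright inequality, applied to periodogram sums
with three fixed weight sequences. Convexity of the objective function removes
the need for uniform deviation bounds, and a single covariance estimate covers
short memory, long memory and antipersistence. The argument also gives a faster
rate, whose exponents do not involve the memory parameters. The error bounds for
the thresholding and graphical local Whittle estimators follow.
\end{abstract}

\section{Introduction}\label{s:intro}

The long-run variance matrix of a multivariate time series measures how its
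components move together at low frequencies, and the inverse matrix encodes the
corresponding partial correlations. When there are many components, both
matrices are estimated by shrinkage, and the analysis rests on an entrywise
concentration inequality for a preliminary estimator. Under long-range
dependence that estimator contains estimated memory parameters. This paper gives
a simple way to handle them.

Let $X_n=(X_{1,n},\dots,X_{p,n})'$, $n\in\mathbb Z$, be a real, centered,
second-order stationary series with
$\E X_{n+k}X_n'=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$, where
\begin{equation}\label{eq:model}
f(\lambda)=|\lambda|^{-D_0}G(\lambda)|\lambda|^{-D_0},\qquad
G(\lambda)\to G_0\ \text{ as }\lambda\to0^+ .
\end{equation}
Here $D_0=\diag(d_{0,1},\dots,d_{0,p})$ holds the memory parameters, $G_0$ is
the long-run variance matrix and $P_0=G_0^{-1}$ is the precision matrix. Given
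$X_1,\dots,X_N$ and a bandwidth $3\le m\le N/2-1$, put $\lambda_j=2\pi j/N$ and
\begin{equation}\label{eq:Ghat}
I(\lambda)=\frac1{2\pi N}\Big(\sum_{n=1}^NX_ne^{-in\lambda}\Big)
\Big(\sum_{n=1}^NX_ne^{-in\lambda}\Big)^*,\qquad
\widehat G(D)=\frac1m\sum_{j=1}^m\lambda_j^{D}I(\lambda_j)\lambda_j^{D}.
\end{equation}
The object of study is $\widehat G(\widehat D)$, where $\widehat D$ consists of
the univariate local Whittle estimators.

The asymptotic theory of local Whittle estimation is due to \citet{Rob95b} for
$p=1$ and to \citet{Rob08} for $p=2$. \citet{GK13} treated general weighted
periodogram sums. For growing $p$ and $D_0=0$, \citet{Sun18} obtained
non-asymptotic bounds from the Hanson--Wright inequality.

The closest work is \citet{BDP}, called BDP below, whose results we cite by
their numbers in the arXiv version. Their central result, Proposition 3.5,
bounds $\|\widehat G(\widehat D)-G_0\|_{\max}$ with high probability. Its proof,
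the only one we know of, passes through four auxiliary propositions and more
than twenty lemmas. It combines the chaining inequality of \citet{DE17}, a
quantitative form of Robinson's consistency argument on two parts of the
parameter space, and integral operator bounds for Toeplitz matrices. Cases are
distinguished according to the signs and sizes of the $d_{0,r}$. The proof given
here has four short lemmas and needs none of these devices. Apart from the
Hanson--Wright inequality, it is self-contained.

Section \ref{s:methods} defines the estimators and lists the assumptions.
Section \ref{s:main} explains the argument, states the results and matches them
with those of BDP, and Section \ref{s:concl} concludes. Appendices
\ref{s:proofs} and \ref{s:tech} contain the proofs.

\medskip
\noindent\textit{Notation:} $\|A\|_{\max}$, $\|A\|$ and $\|A\|_F$ are the
maximum, spectral and Frobenius norms of a matrix, $A'$ is its transpose and
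$A^*$ its conjugate transpose. We write $x_+=\max\{x,0\}$, and
$\|Z\|_\phi=\sup_{k\ge1}k^{-1/2}(\E|Z|^k)^{1/k}$ is the sub-Gaussian norm. Sums
over $j$ run from $1$ to $m$.

\section{Estimation methods and assumptions}\label{s:methods}

Fix $-\frac12<\Delta_1<\Delta_2<\frac12$. The estimator
$\widehat D=\diag(\widehat d_1,\dots,\widehat d_p)$ is defined by letting
$\widehat d_r$ minimize over $[\Delta_1,\Delta_2]$ the function
\begin{equation}\label{eq:R}
R_r(d)=\log\widehat g_r(d)-\frac{2d}m\sum_j\log\lambda_j,\qquad
\widehat g_r(d)=\frac1m\sum_j\lambda_j^{2d}I_{rr}(\lambda_j).
\end{equation}
For $\rho>0$, the \emph{thresholding local Whittle} estimator
$T_\rho(\widehat G(\widehat D))$ replaces the entries of modulus less than
$\rho$ by zero. The \emph{graphical local Whittle} estimator $\widehat P_\rho$
minimizes
\begin{equation}\label{eq:glasso}
L_\rho(P)=-\log\det P+\tr(\widehat G(\widehat D)P)+\rho\sum_{r\ne s}|P_{rs}|
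\end{equation}
over Hermitian positive definite $P$. Sparsity is measured by
$\|G_0\|_a^a=\max_r\sum_s|G_{0,rs}|^a$, where $a\in[0,1)$ and $0^0=0$, and by a
bound $s_0$ on the number of nonzero off-diagonal entries of $P_0$.

We work under Assumptions 1--4 of BDP.

\begin{assumption}\label{a:1}
The model \eqref{eq:model} holds with all $d_{0,r}\in[\Delta_1,\Delta_2]$, the
eigenvalues of $G_0$ are at least $\underline k>0$, and
$\Gsup=\operatorname{ess\,sup}_\lambda\|G(\lambda)\|$ is finite.
\end{assumption}

\begin{assumption}\label{a:2}
There are $q\in(0,1]$ and $c_{G,1}>0$ with
$|G_{rs}(\lambda_j)-G_{0,rs}|\le c_{G,1}\lambda_j^{2q}$ for all $r,s$ and
$j\le m$.
\end{assumption}

\begin{assumption}\label{a:3}
Each $f_{rs}$ is differentiable away from zero, with derivative at most
$c_{G,2}|\lambda|^{-1-d_{0,r}-d_{0,s}}$ in modulus.
\end{assumption}

\begin{assumption}\label{a:4}
Either $\{X_n\}$ is Gaussian, in which case we set $\gamma=1$, or
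$X_n=\sum_{k\in\mathbb Z}\Psi_k\zeta_{n-k}$ with $\sum_k\|\Psi_k\|_F^2<\infty$.
In the second case the coordinates $\zeta_{r,n}$ are independent, with mean
zero, variance one and $\|\zeta_{r,n}\|_\phi\le\gamma$ for some $\gamma\ge1$.
\end{assumption}

Note that $\underline k\le G_{0,rr}\le\|G_0\|_{\max}\le\|G_0\|\le\Gsup$.

\begin{remark}
We have made explicit two conventions that BDP use in their proofs. First, the
sign of the exponent in \eqref{eq:Ghat} is the one for which $I(\lambda)$
estimates $f(\lambda)$, as in their Appendix C.2. The opposite sign conjugates
$\widehat G$ and leaves $\widehat D$ unchanged. Second, the coordinates of the
innovations are independent and standardized, as in the proofs of their Lemmas
E.1 and E.2.
\end{remark}

\section{Main results}\label{s:main}

\subsection{Proof idea}\label{s:idea}

Normalize the Fourier coefficients by the true memory parameters, and center the
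logarithms of the frequencies:
\begin{equation}\label{eq:xi}
\xi_{r,j}=\frac{\lambda_j^{d_{0,r}}}{\sqrt{2\pi N}}
\sum_{n=1}^NX_{r,n}e^{-in\lambda_j},\qquad
\ell=(m!)^{1/m},\qquad t_j=\log\frac j\ell,\qquad
\bar\lambda=\frac{2\pi\ell}N .
\end{equation}
Then $\sum_jt_j=0$ and $\lambda_j=\bar\lambda e^{t_j}$. With
$F_r(u)=\frac1m\sum_je^{2ut_j}|\xi_{r,j}|^2$, the definitions \eqref{eq:R}
become
\begin{equation}\label{eq:F}
\widehat g_r(d_{0,r}+u)=\bar\lambda^{2u}F_r(u),\qquad
R_r(d_{0,r}+u)=\log F_r(u)-2d_{0,r}\log\bar\lambda .
\end{equation}
Thus $u_r=\widehat d_r-d_{0,r}$ minimizes the convex function $F_r$ over an
interval containing zero. The proof rests on three observations.

\begin{enumerate}
\item The covariance matrix of $(\xi_{r,1},\dots,\xi_{r,m})$ has spectral norm
bounded independently of $m$ and $N$. A sum
$\sum_jw_j\xi_{r,j}\overline{\xi_{s,j}}$ with fixed weights therefore
concentrates as it does for white noise.
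\item By convexity, $|u_r|\le\varepsilon$ as soon as
$F_r'(-\varepsilon)<0<F_r'(\varepsilon)$. This involves just two weighted sums.
Since $|\xi_{r,j}|^2\ge0$, their weights may be replaced by bounded minorants.
\item The inequality $F_r(u_r)\le F_r(0)$ bounds the diagonal of
$\widehat G(\widehat D)$ in terms of that of $\widehat G(D_0)$. The
Cauchy--Schwarz inequality then bounds every entry of
$\widehat G(\widehat D)-\widehat G(D_0)$. So concentration of $\widehat G(D)$ is
needed only at $D=D_0$.
\end{enumerate}

\subsection{Statements}\label{s:statements}

Let $\Delta_*=\max\{-\Delta_1,\Delta_2\}\in(0,\frac12)$ and
\begin{equation}\label{eq:consts}
\kappa=\frac1{1-2\Delta_*},\qquad
\theta=\frac{\underline k}{\gamma^2\kappa^2\Gsup}\le1,\qquad
Q_m=\frac{72\kappa\Gsup}{\pi\cos^2(\lambda_m/2)}+4c_{G,2}(2+\log m).
\end{equation}
The quantity $Q_m$ is the same as in BDP. Throughout, $c\in(0,1]$ is the
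absolute constant from Lemma \ref{l:sum}.

\begin{proposition}\label{p:main}
Suppose Assumptions \ref{a:1}--\ref{a:4} hold and $\varepsilon\in(0,\frac12)$
satisfies
\begin{equation}\label{eq:cond}
\varepsilon\,c_{G,1}\lambda_m^{2q}+\frac{Q_m\log m}m
\le\frac{\underline k\,\varepsilon^2}{45}.
\end{equation}
Then, with probability at least $1-12p^2\exp(-c\,\theta^2m\varepsilon^2)$,
\begin{equation}\label{eq:main}
\|\widehat D-D_0\|_{\max}\le\varepsilon
\quad\text{and}\quad
\|\widehat G(\widehat D)-G_0\|_{\max}
\le3\varepsilon\|G_0\|_{\max}(e/\lambda_m)^{2\varepsilon}\log N .
\end{equation}
\end{proposition}

The next statement expresses this in the form used by BDP.

\begin{proposition}\label{p:bdp}
Suppose Assumptions \ref{a:1}--\ref{a:4} hold. For $C\ge1$ and
$0<\mathcal R\le\min\{m^{1-2\Delta_2},mN^{2\Delta_1}\}$, put
\begin{equation}\label{eq:nu}
\nu_1=C\Gsup\sqrt{\frac{\log p}{\mathcal R}}
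+\frac{c_{G,1}\lambda_m^{2q}}{2\pi}+\frac{Q_m\log m}{\pi m}.
\end{equation}
Let $\varepsilon$ and $\delta$ be any numbers with
\begin{equation}\label{eq:epsdelta}
12\sqrt{\nu_1/\underline k}\le\varepsilon<\frac12,\qquad
\delta\ge\delta_0:=
\frac{4\varepsilon\|G_0\|\lambda_m^{-2\varepsilon}\log N}{1-2\varepsilon}.
\end{equation}
Then
\[
\Prob\big(\|\widehat G(\widehat D)-G_0\|_{\max}>\tfrac34\delta\big)
\le12\,p^{2-cC/\gamma^4}.
\]
\end{proposition}

The shrinkage estimators inherit this bound by standard deterministic arguments.

\begin{proposition}\label{p:shrink}
In the setting of Proposition \ref{p:bdp}, take $\rho=\delta$. With probability
at least $1-12p^{2-cC/\gamma^4}$, for all $a\in[0,1)$,
\[
\|T_\rho(\widehat G(\widehat D))-G_0\|\le3\|G_0\|_a^a\rho^{1-a},\qquad
\|T_\rho(\widehat G(\widehat D))-G_0\|_F^2\le9p\|G_0\|_a^a\rho^{2-a}.
\]
If $b:=16\rho\sqrt{p+s_0}/\underline k^2\le\|P_0\|$, then
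$\|\widehat P_\rho-P_0\|_F\le b$ on the same event.
\end{proposition}

\subsection{Comparison to existing results}\label{s:compare}

\textit{\citet{BDP}:} Their Proposition 3.5 asserts that
$\Prob(\|\widehat G(\widehat D)-G_0\|_{\max}>\delta)\le c_1p^{2-c_2C}$ for
\[
\delta=\max\{2\nu,\delta_0\},\qquad
\varepsilon=\max\{\eta_1,\eta_2,\eta_3\}<\tfrac12,\qquad
\eta_1^2=\frac{8\nu_1}{\mathcal V_1(m)\underline k},\qquad
\mathcal V_1(m)=\frac{1-m^{-2}}{18}.
\]
Here $\nu_1$ is \eqref{eq:nu} with $\mathcal R$ equal to their $\mathcal R_2$.
By their Proposition 3.2 and Table A.1,
$\mathcal R_2\le\mathcal R_{21}=\min\{m^{1-2\Delta_2},mN^{2\Delta_1}\}$. Since
$\eta_1^2\ge144\nu_1/\underline k$, these choices satisfy \eqref{eq:epsdelta}
whatever the values of their further quantities $\nu,\eta_2,\eta_3$. Hence
Proposition \ref{p:bdp} contains their Proposition 3.5, with $c_1=12$ and
$c_2=c/\gamma^4$. Likewise, Proposition \ref{p:shrink} contains their
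Propositions 3.6 and 3.7, with $3$ and $9$ in place of $7$ and $13$. Their
Assumption 5, $m\gtrsim N^{-2\Delta_1}$, and their restriction
$\varepsilon<\min\{\Delta_2,-\Delta_1,q\}$ are not needed.

Proposition \ref{p:main} also improves the rate. Keep the model constants fixed
and let $m\le N/4$. Then \eqref{eq:main} holds with probability at least
$1-1/(mp)$ when $\varepsilon<\frac12$ is a sufficiently large constant multiple
of
\[
\sqrt{\frac{\log p}m}+\frac{\log m}{\sqrt m}+\lambda_m^{2q}.
\]
The $\varepsilon$ of BDP is at least of order
$(\log p/m^{1-2\Delta_*})^{1/4}+\lambda_m^{q}$.

\medskip
\noindent\textit{Origins of the techniques:} Convexity of the local Whittle
objective is well known; see, for example, \citet{BHL20}. The centering by
$\ell$ is from \citet{Rob95b}, and \citet{MRT08} work with the wavelet analogue
of \eqref{eq:F}. The use of the Hanson--Wright inequality for periodogram sums,
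with a truncation for linear processes, follows \citet{Sun18}. Lemma
\ref{l:bias} is a finite-sample form of Theorem 2 in \citet{Rob95a}, as is Lemma
C.8 in BDP, and all three split the Fej\'er integral. \citet{CHL06} bounded the
condition number of the correlation matrix of the Fourier coefficients by a
power of $\log N$. Lemma \ref{l:cov} concerns only the largest eigenvalue and
has no logarithm. Its proof adapts the argument of \citet{Stein57} for singular
integrals with power weights.

\section{Conclusions}\label{s:concl}

Estimating the memory parameters costs two extra weighted periodogram sums per
component, and the rest of the plug-in analysis is deterministic. Assumption
\ref{a:4} enters only through a tail bound for a single quadratic form, so other
innovation laws can be treated by changing Lemma \ref{l:sum}. We chose the
numerical constants to cover the statement of BDP and did not optimize them.
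Like their condition $\varepsilon<\frac12$, condition \eqref{eq:cond} requires a
large bandwidth.

\appendix

\section{Proofs of the main results}\label{s:proofs}

We use the Hanson--Wright inequality in the form of \citet[Theorem 1.1]{RV13}.
Let $Z$ be a finite real random vector with independent centered entries of
sub-Gaussian norm at most $\gamma$, and let $M$ be a real square matrix. Then,
for an absolute constant $c_0>0$ and all $t\ge0$,
\begin{equation}\label{eq:HW}
\Prob(|Z'MZ-\E Z'MZ|>t)\le2\exp\Big(-c_0\min\Big\{
\frac{t^2}{\gamma^4\|M\|_F^2},\frac t{\gamma^2\|M\|}\Big\}\Big).
\end{equation}

\begin{lemma}\label{l:sum}
Under the hypotheses of Proposition \ref{p:main}, let $w_1,\dots,w_m$ be real
numbers with
\begin{equation}\label{eq:adm}
\max_j|w_j|\le3,\qquad\frac1m\sum_jw_j^2\le36\varepsilon^2 .
\end{equation}
Then, for an absolute constant $c\in(0,1]$ and all $r,s$,
\[
\Prob\Big(\Big|\frac1m\sum_jw_j
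\big(\xi_{r,j}\overline{\xi_{s,j}}-G_{0,rs}\big)\Big|
>\frac{\underline k\varepsilon^2}7\Big)\le4\exp(-c\,\theta^2m\varepsilon^2).
\]
\end{lemma}

\begin{proof}
Put $S=\sum_jw_j\xi_{r,j}\overline{\xi_{s,j}}$.

\textit{Deterministic part:} We have $\frac1m\sum_j|w_j|\le6\varepsilon$ and
$\sum_j|w_j|/j\le6\log m$. By Lemma \ref{l:bias} and \eqref{eq:cond},
\[
\frac1m\Big|\E S-G_{0,rs}\sum_jw_j\Big|
\le6\varepsilon c_{G,1}\lambda_m^{2q}+\frac{6Q_m\log m}m
\le\frac{2\underline k\varepsilon^2}{15}.
\]
As $\frac17-\frac2{15}=\frac1{105}$, it remains to bound
$\Prob(|S-\E S|>m\underline k\varepsilon^2/105)$.

\textit{Probabilistic part:} Suppose first that
$(\xi_{r,1},\dots,\xi_{r,m})'=A_rZ$ for each $r$, where $A_r$ is a complex
matrix and $Z$ is as in \eqref{eq:HW} with unit variances. This covers the
Gaussian case. Lemma \ref{l:cov} gives $\|A_r\|^2\le K:=16\kappa^2\Gsup$. Thus
$S=Z'MZ$ with
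\[
M=A_s^*\diag(w_1,\dots,w_m)A_r,\qquad\|M\|\le3K,\qquad
\|M\|_F^2\le36K^2m\varepsilon^2 .
\]
The entrywise real and imaginary parts of $M$ obey the same bounds. Applying
\eqref{eq:HW} to each with $t=m\underline k\varepsilon^2/210$ gives the claim,
because $\theta\ge\theta^2$.

For a linear process, define $S_L$ by keeping only the innovations $\zeta_n$
with $|n|\le L$. Dropping independent terms cannot increase the variance of a
linear combination of the $\xi_{r,j}$, so the same tail bound holds for
$S_L-\E S_L$. Since $S_L\to S$ in $L^1$, the bound passes to the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
Since $Q_m\ge22\underline k$, condition \eqref{eq:cond} forces $m\ge1000$, so
Lemma \ref{l:weights} applies. Use Lemma \ref{l:sum} with the constant weights
$w_j=6\varepsilon$ for all $r,s$, and with the weights $w_j^\pm$ of Lemma
\ref{l:weights} for $r=s$. These are at most $3p^2$ applications. Outside an
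event of probability at most $12p^2\exp(-c\theta^2m\varepsilon^2)$, we obtain
\begin{equation}\label{eq:event}
\|\widehat G(D_0)-G_0\|_{\max}\le\frac{\underline k\varepsilon}{42},\qquad
\frac1m\sum_jw_j^\pm|\xi_{r,j}|^2
\ge\frac{G_{0,rr}\varepsilon^2}6-\frac{\underline k\varepsilon^2}7>0
\quad\text{for all }r .
\end{equation}
The rest of the proof is deterministic.

\textit{Memory parameters:} By \eqref{eq:minor} and \eqref{eq:event},
\[
\pm\frac\varepsilon2F_r'(\pm\varepsilon)
=\frac1m\sum_j(\pm\varepsilon t_j)e^{\pm2\varepsilon t_j}|\xi_{r,j}|^2
\ge\frac1m\sum_jw_j^\pm|\xi_{r,j}|^2>0 .
\]
So the convex function $F_r$ is strictly decreasing on $(-\infty,-\varepsilon]$
and strictly increasing on $[\varepsilon,\infty)$. As
$u_r=\widehat d_r-d_{0,r}$ minimizes it over an interval containing zero,
\begin{equation}\label{eq:u}
|u_r|\le\varepsilon,\qquad
F_r(u_r)\le F_r(0)=\widehat G_{rr}(D_0)\le\tfrac{85}{84}\|G_0\|_{\max}.
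\end{equation}

\textit{Long-run variance:} We use the inequality
$|e^y-1|\le\frac12|y|(1+e^y)$, which says that $|\tanh(y/2)|\le|y|/2$. Together
with $|\log\lambda_j|\le\log N$, the Cauchy--Schwarz inequality and
\eqref{eq:u}, it gives
\begin{align*}
|\widehat G_{rs}(\widehat D)-\widehat G_{rs}(D_0)|
&\le\frac1m\sum_j|\lambda_j^{u_r+u_s}-1|\,|\xi_{r,j}\xi_{s,j}|
\le\frac{\varepsilon\log N}m\sum_j(1+\lambda_j^{u_r+u_s})|\xi_{r,j}\xi_{s,j}|\\
&\le\varepsilon\log N\Big(\sqrt{F_r(0)F_s(0)}
+\bar\lambda^{u_r+u_s}\sqrt{F_r(u_r)F_s(u_s)}\Big)\\
&\le\tfrac{85}{84}\,\varepsilon\|G_0\|_{\max}
(1+\bar\lambda^{u_r+u_s})\log N .
\end{align*}
Let $\Lambda=(e/\lambda_m)^{2\varepsilon}$. Then $\Lambda\ge e/\pi$, so
$1\le1.2\Lambda$. Lemma \ref{l:weights} gives
$\lambda_m/e\le\bar\lambda\le2\pi/5$, whence
$\bar\lambda^{u_r+u_s}\le\max\{\Lambda,2\pi/5\}\le1.5\Lambda$. Adding the first
bound in \eqref{eq:event},
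\[
\|\widehat G(\widehat D)-G_0\|_{\max}
\le\varepsilon\|G_0\|_{\max}\Lambda
\Big(\frac{1.2}{42}+2.7\cdot\frac{85}{84}\log N\Big)
\le3\varepsilon\|G_0\|_{\max}\Lambda\log N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:bdp}]
The left side of \eqref{eq:cond} is at most
$\pi\nu_1\le\pi\underline k\varepsilon^2/144\le\underline k\varepsilon^2/45$, so
Proposition \ref{p:main} applies. Since
$e^{2\varepsilon}\le1/(1-2\varepsilon)$, the second bound in \eqref{eq:main} is
at most $\frac34\delta$.

We may assume $C\log p\ge1$, as otherwise the asserted probability bound exceeds
one. From
$\varepsilon\ge\varepsilon^2\ge144C\Gsup\underline k^{-1}\sqrt{\log p/\mathcal R}$
we get
\[
\mathcal R\ge\mathcal R\,\varepsilon^2\underline k^2/\Gsup^2
\ge144^2\,C\log p\ge e^4 .
\]
The hypothesis on $\mathcal R$ implies $\mathcal R\le m^{1-2\Delta_*}=m^{1/\kappa}$,
because $m\le N$. Hence
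$m\ge\mathcal R^\kappa\ge\mathcal Re^{4(\kappa-1)}\ge\kappa^4\mathcal R$, and so
$\theta^2m\varepsilon^2\ge\gamma^{-4}C\log p$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:shrink}]
Work on the event $\|\widehat G(\widehat D)-G_0\|_{\max}\le\frac34\rho$. The two
arguments are those of \citet{BL08} and \citet{RBLZ08}.

\textit{Thresholding:} If an entry is set to zero, its error is
$|G_{0,rs}|\le\frac74\rho$. If it is kept, its error is at most $\frac34\rho$
and $|G_{0,rs}|\ge\frac14\rho$. In both cases the error is at most
$3\min\{|G_{0,rs}|,\rho\}$. It is therefore at most $3|G_{0,rs}|^a\rho^{1-a}$,
and its square is at most $9|G_{0,rs}|^a\rho^{2-a}$. Both claims follow by
summation, since the spectral norm of a Hermitian matrix is at most its largest
absolute row sum.

\textit{Graphical estimator:} Suppose $\|\widehat P_\rho-P_0\|_F>b$, and let
$P_0+H$ be the point with $\|H\|_F=b$ on the segment from $P_0$ to
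$\widehat P_\rho$. By convexity, $L_\rho(P_0+H)\le L_\rho(P_0)$. For
$v\in[0,1]$ we have $\|P_0+vH\|\le2/\underline k$, so the second derivative of
$-\log\det(P_0+vH)$ in $v$ is
$\tr\big[((P_0+vH)^{-1}H)^2\big]\ge\underline k^2b^2/4$. Let $J$ be the support
of $P_0$. It contains the diagonal and has at most $p+s_0$ elements. By Taylor's
formula,
\begin{align*}
L_\rho(P_0+H)-L_\rho(P_0)
&\ge\frac{\underline k^2b^2}8-\frac34\rho\sum_{r,s}|H_{rs}|
+\rho\sum_{(r,s)\notin J}|H_{rs}|-\rho\sum_{(r,s)\in J}|H_{rs}|\\
&\ge\frac{\underline k^2b^2}8-\frac74\rho b\sqrt{p+s_0}>0,
\end{align*}
a contradiction.
\end{proof}

\section{Some technical results and their proofs}\label{s:tech}

The functions
$\varphi_j(\lambda)=(2\pi N)^{-1/2}\sum_{n=1}^Ne^{in(\lambda-\lambda_j)}$,
$j=1,\dots,m$, are orthonormal in $L^2(-\pi,\pi)$, and
\begin{equation}\label{eq:spec}
\E\,\xi_{r,j}\overline{\xi_{s,k}}=\lambda_j^{d_{0,r}}\lambda_k^{d_{0,s}}
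\int_{-\pi}^\pi f_{rs}(\lambda)\varphi_j(\lambda)\overline{\varphi_k(\lambda)}
\,d\lambda .
\end{equation}
Clearly $|\varphi_j|^2\le N/(2\pi)$. Summing the geometric series and using
$|\sin\frac{\lambda-\lambda_j}2|\ge|\sin\frac{|\lambda|-\lambda_j}2|
\ge\frac1\pi\big||\lambda|-\lambda_j\big|$, we also have
\begin{equation}\label{eq:kernel}
|\varphi_j(\lambda)|^2\le\frac1{2\pi N\sin^2((\lambda-\lambda_j)/2)}
\le\frac\pi{2N(|\lambda|-\lambda_j)^2}.
\end{equation}

\subsection{Bound on the covariance matrix norm}

\begin{lemma}\label{l:cov}
Under Assumption \ref{a:1},
$\E|\sum_jz_j\xi_{r,j}|^2\le16\kappa^2\Gsup$ for every unit vector
$z\in\mathbb C^m$.
\end{lemma}

\begin{proof}
Write $d=d_{0,r}$ and $x_j=\lambda_j/|\lambda|$. By \eqref{eq:spec},
\[
\E\Big|\sum_jz_j\xi_{r,j}\Big|^2
\le\Gsup\int_{-\pi}^\pi\Big|\sum_jz_j\varphi_j(\lambda)+U(\lambda)\Big|^2d\lambda,
\qquad U(\lambda)=\sum_jz_j(x_j^d-1)\varphi_j(\lambda).
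\]
The function $\sum_jz_j\varphi_j$ has $L^2$ norm one, and
$1+\sqrt8\,\kappa\le4\kappa$. It thus suffices to show that
$\int|U|^2\le8\kappa^2$, which we do by the Schur test.

Let $h(x)=\min\{x,1/x\}^{1/2-\Delta_*}$, so that
$\int_0^\infty h(x)\,dx/x=4\kappa$. Since $|d|\le\Delta_*$, for $x>0$,
\[
|x^d-1|\le\max\{x,1/x\}^{\Delta_*}-1\le|x-1|\,x^{-1/2}h(x).
\]
(The right side is $x^{\Delta_*}-x^{\Delta_*-1}$ for $x\ge1$ and
$x^{-\Delta_*}-x^{1-\Delta_*}$ for $x\le1$.) The factor $|x-1|$ cancels the
singularity in \eqref{eq:kernel} and leaves
$|(x_j^d-1)\varphi_j(\lambda)|\le h(x_j)/(2\sqrt{j|\lambda|})$. As $h(x)/x$ is
decreasing and $x_j=jx_1$, we have $\sum_jh(x_j)/j\le4\kappa$. By the
Cauchy--Schwarz inequality,
\[
|U(\lambda)|^2\le\frac1{4|\lambda|}\Big(\sum_j\frac{h(x_j)}j\Big)
\Big(\sum_j|z_j|^2h(x_j)\Big)
\le\kappa\sum_j|z_j|^2\frac{h(\lambda_j/|\lambda|)}{|\lambda|}.
\]
Each function $h(\lambda_j/|\lambda|)/|\lambda|$ has integral $8\kappa$ over
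$\mathbb R$, so $\int|U|^2\le8\kappa^2$.
\end{proof}

\subsection{Bound for the periodogram bias}

\begin{lemma}\label{l:bias}
Under Assumptions \ref{a:1}--\ref{a:3},
$|\E\,\xi_{r,j}\overline{\xi_{s,j}}-G_{0,rs}|\le c_{G,1}\lambda_m^{2q}+Q_m/j$ for
all $r,s$ and $j\le m$.
\end{lemma}

\begin{proof}
Let $\alpha=d_{0,r}+d_{0,s}$, so that $1-|\alpha|\ge1/\kappa$. Substituting
$\lambda=\lambda_jx$ in \eqref{eq:spec},
\[
\E\,\xi_{r,j}\overline{\xi_{s,j}}-G_{rs}(\lambda_j)
=\int_{|x|<\pi/\lambda_j}B(x)W(x)\,dx,
\]
where $B(x)=\lambda_j^\alpha(f_{rs}(\lambda_jx)-f_{rs}(\lambda_j))$ and
$W(x)=\lambda_j|\varphi_j(\lambda_jx)|^2$. By Assumption \ref{a:2}, it suffices
to bound this integral by $Q_m/j$.

For $x\in[\frac12,2]$, Assumption \ref{a:3} gives $|B(x)|\le4c_{G,2}|x-1|$, and
the bounds on $\varphi_j$ give $W(x)\le\min\{j,1/(4j(x-1)^2)\}$. This range
contributes at most
\[
8c_{G,2}\int_0^1\min\Big\{jy,\frac1{4jy}\Big\}dy
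=\frac{c_{G,2}(1+2\log(2j))}j\le\frac{4c_{G,2}(2+\log m)}j .
\]

For the other $x$, we have $|B(x)|\le\Gsup(|x|^{-\alpha}+1)$ and
$|x-1|\ge\frac12\max\{1,|x|\}$. Put $\omega=\cos(\lambda_m/2)$. Concavity of the
sine on $[0,(\pi+\lambda_m)/2]$ gives
$|\sin\frac{\lambda-\lambda_j}2|\ge\omega|\lambda-\lambda_j|/(2\pi)$, so
$W(x)\le1/(j\omega^2(x-1)^2)$ by \eqref{eq:kernel}. This range contributes at
most
\[
\frac{\Gsup}{j\omega^2}\int_{x\notin[1/2,2]}\frac{|x|^{-\alpha}+1}{(x-1)^2}\,dx
\le\frac{\Gsup}{j\omega^2}\Big(\frac8{1-\alpha}+\frac8{1+\alpha}+3\Big)
\le\frac{19\kappa\Gsup}{j\omega^2}.
\]
Since $19<72/\pi$, the two contributions add up to at most $Q_m/j$.
\end{proof}

\subsection{Bounded weights for the derivative of the objective}

\begin{lemma}\label{l:weights}
Let $m\ge1000$ and $\varepsilon\in(0,\frac12)$. Then $m/e\le\ell\le2m/5$, and for
each sign there are weights $w_j^\pm$ satisfying \eqref{eq:adm} and
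\begin{equation}\label{eq:minor}
w_j^\pm\le\pm\varepsilon t_je^{\pm2\varepsilon t_j},\qquad
\frac1m\sum_jw_j^\pm\ge\frac{\varepsilon^2}6 .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\ell$ follow from $(m/e)^m\le m!\le em(m/e)^m$. In particular,
$t_j\le1$. As the $t_j$ are centered,
$\frac1m\sum_jt_j^2\le\frac1m\sum_j\log^2(j/m)\le\int_0^1\log^2x\,dx=2$.

Let $y_j$ be the point of $[-1,1]$ nearest to $\pm\varepsilon t_j$, and set
\[
w_j^\pm=y_j+2(y_j)_+^2 .
\]
Then $|w_j^\pm|\le3\min\{1,\varepsilon|t_j|\}$, which gives \eqref{eq:adm}. The
first part of \eqref{eq:minor} holds because $ye^{2y}\ge y+2y^2$ for $y\ge0$ and
$ye^{2y}\ge\max\{y,-1\}$ for $y\le0$. It remains to bound the sums.

For the plus sign, $y_j\ge\varepsilon t_j$, so $\sum_jy_j\ge0$. At least $m/5$
indices satisfy $j\ge4m/5$, and these have $y_j\ge\varepsilon\log2$. Hence
$\sum_jw_j^+\ge\frac25(\log2)^2m\varepsilon^2\ge m\varepsilon^2/6$.

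For the minus sign, $y_j=-\varepsilon t_j-(\varepsilon\log(\ell/j)-1)_+$, so
\[
\sum_jy_j\ge-\int_0^\infty\big(\varepsilon\log(\ell/x)-1\big)_+dx
=-\varepsilon\ell e^{-1/\varepsilon}\ge-2e^{-2}\ell\varepsilon^2,
\]
where we used $ve^{-v}\le2e^{-2}$ for $v=1/\varepsilon\ge2$. At least
$e^{-2}\ell-1$ indices satisfy $j\le e^{-2}\ell$, and these have
$y_j\ge2\varepsilon$. Hence
$\sum_jw_j^-\ge(6e^{-2}\ell-8)\varepsilon^2\ge(6e^{-3}m-8)\varepsilon^2
\ge m\varepsilon^2/6$.
\end{proof}

\end{document}
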